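# Dimension-Free Optimal Transport PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds based on optimal transport (OT) charge a posterior $Q$ for its distance from the prior $P$, multiplied by a regularity constant. Existing results make this constant vanish by restricting the capacity of the hypothesis class. We show that in Hilbert space no such restriction is needed. For every Lipschitz loss and every prior, the generalization gap of $Q$ exceeds that of $P$ by at most a constant times $W_{4/3}(Q,P)\,(\mathrm{KL}(Q\|P)/n)^{1/4}$, up to confidence terms. Both $1/4$ and $4/3$ are optimal, already in dimension $O(n^4)$. We determine the exact rate for all Wasserstein orders and concave power costs on $\ell_q$, $1\le q\le2$. Finally, we prove that a Banach space admits a vanishing constant if and only if it is superreflexive.

## 1 Introduction

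PAC-Bayes theory bounds the generalization gap of a randomized predictor by its discrepancy from a prior. The classical discrepancy is the Kullback–Leibler (KL) divergence. It gives convergence rates that do not depend on the size of the hypothesis class, but it cannot distinguish a small displacement of the prior from a large one.

Transport distances do make this distinction. Beck, Ochs and Fadili (2026) prove a PAC-Bayesian bound for an arbitrary transport cost. Its coefficient, the regularity constant, controls how the squared gap varies over *all* pairs of hypotheses. They show that it vanishes for linear regression and under conditions on VC dimension, Rademacher complexity or covering numbers. This brings back the uniform convergence that PAC-Bayes theory was meant to avoid. They also observe that neither the KL bound nor the OT bound dominates the other.

We ask when the coefficient of the transport distance vanishes with no capacity assumption. The answer is that the two discrepancies should be multiplied. A power of $\mathrm{KL}/n$ takes the place of the regularity constant, and the geometry of the hypothesis space determines the power.

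Our results are the following.

- We prove a product bound for every prior and every Lipschitz loss, with an extension to singular posteriors (Section 2). It holds with exponent $1/4$ in Hilbert space, and with exponent $(1-\alpha)/2$ for the concave cost $d^\alpha$ on any metric space. For log-concave priors the Euclidean exponent improves to $1/2$ (Section 3).
- We prove matching lower bounds. In high-dimensional Euclidean space, the exact coefficient of $W_p$ is $(\mathrm{KL}/n)^{\min\{1-1/p,\,1/4\}}$. Thus $W_1$ admits no dimension-free rate, whereas every $p>1$ does (Section 4.1).
- We show that a Banach space admits a vanishing coefficient exactly when it is superreflexive, and that the rate is then polynomial (Section 4.2).

### 1.1 Related Work

Amit et al. (2022) obtained Wasserstein PAC-Bayes bounds with explicit rates for finite classes and for linear regression. Haddouche and Guedj (2023) treated Lipschitz losses on $\mathbb R^D$, with a rate that requires $D\ll n$. The bounds of Viallard et al. (2023) are dimension-free, but their Wasserstein term does not decay with $n$. Viallard et al. (2024) emphasize this problem. They combine KL and $W_1$ additively, weighting the latter by a global Lipschitz constant of the gap. For general Lipschitz losses, the Lipschitz constant of the gap need not vanish even on an interval (Tian and Royset, 2026).

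Three earlier results have a product form. Kuzborskij et al. (2024) obtain the rate $\sqrt{d_{\rm TV}\,\mathrm{KL}/n}$, which corresponds to the discrete metric. Miyaguchi (2019) integrates a PAC-Bayesian bound along a transport path and pays for the KL divergence of every intermediate measure. Chu and Raginsky (2023), continuing the chaining approach of Audibert and Bousquet (2007), weight $W_2$ distances by divergences of *couplings*. These path and coupling divergences are not controlled by $\mathrm{KL}(Q\|P)$. Indeed, our lower bound shows that the natural analogue $W_2\sqrt{\mathrm{KL}(Q\|P)/n}$ is false for general priors.

Our proofs borrow several tools. The upper bounds use the regularization of Lasry and Lions (1986); see Cepedello Boiso (1998) for superreflexive versions. The Euclidean lower bound adapts the Reed–Solomon and determinant techniques of lattice hardness reductions (Bennett and Peikert, 2023; OpenAI, 2026b). The Banach space lower bound uses alternating vectors in equal-signs-additive bases, following Ostrovskii and Randrianantoanina (2017), and homology covers, following Arzhantseva et al. (2012). The closest geometric theorem is that nontrivial Markov type forces superreflexivity (OpenAI, 2026a). Our Lemma E.1 also produces walks that escape at linear speed, and we claim no priority for that phenomenon.

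### 1.2 Preliminaries and Notation

Let $(\mathcal H,d)$ be a complete separable metric space. A *learning problem* consists of a random variable $Z$ in a standard Borel space $\mathcal Z$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$. We require every $\ell(\cdot,z)$ to be 1-Lipschitz and every $\ell(h,Z)$ to be integrable. The loss need not be bounded. For an i.i.d. sample $S_n=(Z_1,\dots,Z_n)$ and a function $\xi$ on $\mathcal Z$, write
$$\bar\xi:=\mathbb E\,\xi(Z)-\frac1n\sum_{i=1}^n\xi(Z_i).$$
The generalization gap is $\Delta_n(h):=\overline{\ell(h,\cdot)}$, the difference between the risk $\mathcal R(h)$ and the empirical risk $\hat{\mathcal R}(h)$.

All distributions on $\mathcal H$ are assumed to have a finite first moment, and $Q[f]:=\int f\,dQ$. For $p\in[1,\infty]$, the distance $W_p(Q,Q')$ is the infimum of $\|d\|_{L^p(\pi)}$ over couplings $\pi$ of $Q$ and $Q'$. Since $\Delta_n$ is 2-Lipschitz,
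$$|Q[\Delta_n]-Q'[\Delta_n]|\le2W_1(Q,Q').\tag{1}$$

We use the Donsker–Varadhan inequality $Q[f]\le\mathrm{KL}(Q\|P)+\ln P[e^f]$. We also use McShane's theorem, by which a real Lipschitz function on a subset extends to the whole space with the same constant. The following lemma is McDiarmid's inequality together with a variance computation.

**Lemma 1.1.** *Let $\xi$ take values in a separable Banach space, with $\|\xi\|\le M$. Then, for $t\ge0$,*
$$\mathbb P\big[\|\bar\xi\|>\mathbb E\|\bar\xi\|+Mt/\sqrt n\big]\le e^{-t^2/2}.$$
*In a Hilbert space, $\mathbb E\|\bar\xi\|\le M/\sqrt n$.*

Constants denoted by $C$ may change from line to line.

## 2 Main Result: A Product-Form PAC-Bayesian Bound

We require the gap to be regular only outside a random exceptional set.

**Assumption 2.1 (regularity with exponent $\theta\in(0,1/2]$).** There is a constant $C_0\ge2$ with the following property. For every learning problem, every $r>0$ and all integers $1\le k\le n$, there is a set $\mathcal B\subset\mathcal H$ that depends on $S_n$, has an indicator jointly measurable in $(h,S_n)$, and satisfies:

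1. $\mathbb P[h\in\mathcal B]\le e^{-k}$ for each fixed $h\in\mathcal H$;
2. $|\Delta_n(h)-\Delta_n(h')|\le C_0\,r\,(k/n)^\theta$ whenever $h,h'\notin\mathcal B$ and $d(h,h')\le r$.

This is a property of the metric space alone, so it need not be checked for individual problems. It is essential that $\mathcal B$ is a set of points and not a set of pairs. This is why the bound below involves only the marginals of a transport plan. Put $\Lambda(r):=\ln(2+|\log_2r|)$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $p=1/(1-\theta)$. Fix a learning problem, a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$|Q[\Delta_n]-Q'[\Delta_n]|\le C\,r\left(\frac{\mathrm{KL}(Q\|P)+\mathrm{KL}(Q'\|P)+\ln\frac1\delta+\Lambda(r)}{n}\right)^{\theta}\tag{2}$$
*for all $r>0$ and all $Q,Q'$ with $W_p(Q,Q')\le r$. The constant $C$ depends only on $C_0$ and $\theta$.*

The basic case is $Q'=P$. Allowing two posteriors also lets us treat a posterior that is singular with respect to the prior. Define
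$$\mathsf K_Q(t):=\inf\{\mathrm{KL}(Q'\|P):W_p(Q,Q')\le t\}.$$

**Corollary 2.3.** *On the event of Theorem 2.2, for all $r>0$ and all $Q$ with $W_p(Q,P)\le r$,*
$$|Q[\Delta_n]-P[\Delta_n]|\le C\int_0^r\min\Big\{1,\frac{\mathsf K_Q(t)}n\Big\}^{\theta}dt+C\,r\Big(\frac{\ln\frac1\delta+\Lambda(r)}n\Big)^{\theta}.$$

Both proofs are in Supplementary Material A. Suppose $P$ has full support and $Q$ has a finite $p$-th moment. Then $\mathsf K_Q(t)$ is finite for every $t>0$: approximate $Q$ by finitely many atoms, and replace each atom by $P$ conditioned on a small ball. For such a $Q$, including a Dirac measure, the right side tends to zero as $n\to\infty$.

## 3 Geometries with Vanishing Regularity Constant

### 3.1 Hilbert Space and Concave OT Bounds

**Theorem 3.1.** *Let $\gamma>1$, and suppose that one of the following holds:*

*(a) $d(h,h')^\gamma=\|\psi(h)-\psi(h')\|^2$ for a map $\psi$ into a Hilbert space;*

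*(b) $d^\gamma$ is a metric.*

*Then Assumption 2.1 holds with $\theta=\frac12(1-\frac1\gamma)$ and $C_0=22$.*

The proof is in Supplementary Material B.

A Hilbert space satisfies (a) with $\gamma=2$. For a loss with values in $[0,1]$, Hoeffding's inequality controls $P[\Delta_n]$. Writing $W=W_{4/3}(Q,P)$, we obtain with probability at least $1-\delta$, for all $Q$,
$$Q[\mathcal R]\le Q[\hat{\mathcal R}]+C\,W\Big(\frac{\mathrm{KL}(Q\|P)+\ln\frac2\delta+\Lambda(W)}n\Big)^{1/4}+\sqrt{\frac{\ln\frac2\delta}{2n}}.\tag{3}$$
Here $C$ is universal, and the middle term is zero if $W=0$. Ignoring the confidence terms, the middle term is smaller than both $W$ and $\sqrt{\mathrm{KL}/n}$ whenever $W\ll(\mathrm{KL}/n)^{1/4}\ll1$. Where those two classical terms coincide, it is of order $(\mathrm{KL}/n)^{3/4}$.

Case (b) covers the concave cost $d=d_0^\alpha$, $0<\alpha<1$, for an arbitrary metric $d_0$. The losses are then $\alpha$-Hölder for $d_0$, and the exponent is $(1-\alpha)/2$. The discrete metric on a countable class satisfies (b) for every $\gamma$. Choosing $\gamma=\max\{2,\ln n\}$ gives exponent $1/2$. Since $W_2^2=d_{\rm TV}$ for this metric, we recover the rate of Kuzborskij et al. (2024).

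### 3.2 Wasserstein-2 Bound for Log-Concave Priors

For log-concave priors, displacement convexity controls the intermediate divergences in the path method of Miyaguchi (2019). This gives a better exponent and explicit constants.

**Theorem 3.2.** *Let $P$ have a log-concave density on the Euclidean space $\mathbb R^D$. For every learning problem, with probability at least $1-\delta$,*
$$|Q[\Delta_n]-P[\Delta_n]|\le W_2(Q,P)\,\frac{1+\sqrt{2\,\mathrm{KL}(Q\|P)+4\ln(2/\delta)}}{\sqrt n}$$
*for all $Q$ with a finite second moment.*

The proof is in Supplementary Material C.

## 4 Optimality of the Bounds

Define the worst-case regularity constant
$$\mathsf C_n(K,p):=\sup\ \frac1r\,\mathbb E\,Q_{S_n}[\Delta_n].$$
The supremum ranges over all learning problems on $\mathcal H$, priors $P$, radii $r>0$ and Markov kernels $S_n\mapsto Q_{S_n}$ that always satisfy $\mathrm{KL}(Q_{S_n}\|P)\le K$ and $W_p(Q_{S_n},P)\le r$. It is the largest expected gap per unit of transport, so it does not depend on any proof technique. Since $\mathbb E\,P[\Delta_n]=0$, inequality (1) gives $\mathsf C_n\le2$.

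### 4.1 The Exact Rate for Wasserstein-$p$ Distances

**Theorem 4.1.** *Let $1\le K\le n$ and $1\le p\le\infty$.*

*(a) Let $1\le q\le2$ and $0<\alpha\le1$. Let $\mathcal H$ be $\ell_q$, or $\mathbb R^D$ with $D\ge10^5n^4$, with the metric $\|h-h'\|_q^\alpha$. Then*
$$\mathsf C_n(K,p)\asymp\Big(\frac Kn\Big)^{\min\left\{1-\frac1p,\ \frac12\left(1-\frac\alpha q\right)\right\}},$$
*with constants that depend only on $p,q,\alpha$.*

*(b) Let $p\ge2$, and let $\mathcal H$ be Euclidean $\mathbb R^D$ with $D\ge2^{K+2}$. If the supremum is restricted to priors with a log-concave density, it is of order $\sqrt{K/n}$, with universal constants.*

The proof is in Supplementary Material D. In the Euclidean case, the theorem has three consequences.

First, the exponent $1/4$ in (3) cannot be improved, even if $W_{4/3}$ is replaced by $W_\infty$. The extremal posteriors are, up to mixing with the prior, simply its translates.

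Second, $4/3$ is the smallest Wasserstein order that attains this exponent. For $W_1$, the trivial bound (1) is optimal even when $K=1$.

Third, the case $K=n$ shows that transport alone cannot give a dimension-free rate.

### 4.2 Characterization for Banach Spaces

A space $E$ is *finitely representable* in $X$ if every finite-dimensional subspace of $E$ embeds linearly in $X$ with distortion arbitrarily close to 1. A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. Examples are $L_q$ and the Schatten classes for $1<q<\infty$.

**Theorem 4.2.** *For a separable real Banach space $\mathcal H=X$, the following are equivalent:*

*(i) $X$ is superreflexive;*

*(ii) Assumption 2.1, and hence (2), holds for some $\theta>0$;*

*(iii) $\inf_n\mathsf C_n(1,\infty)=0$.*

*If these conditions fail, then $\mathsf C_n(1,\infty)\ge10^{-3}$ for every $n$.*

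The proof is in Supplementary Material E. There are thus no intermediate rates. Either every $W_p$ with $p>1$ has a polynomially vanishing coefficient, or (1) is optimal even for $W_\infty$ and $\mathrm{KL}\le1$.

For linear losses, nontrivial Rademacher type already makes the Lipschitz constant of $\Delta_n$ vanish. James (1978) constructed nonreflexive spaces of type 2. General Lipschitz losses therefore need a strictly stronger geometric condition, although the data are i.i.d.

## 5 Conclusion

The KL divergence can replace the capacity assumptions in OT PAC-Bayes bounds. Among Banach spaces this is possible exactly in the superreflexive ones. In Hilbert space the optimal coefficient is $(\mathrm{KL}/n)^{1/4}$ for general priors and $(\mathrm{KL}/n)^{1/2}$ for log-concave priors.

We have not optimized numerical constants. We also leave open the exact exponent for $\ell_q$ with $q>2$, and the smallest dimension in which the exponent $1/4$ is attained.

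---

# Supplementary Materials

## A Proof of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* For $j\in\mathbb Z$ and $1\le k\le n$, let $\mathcal B_{j,k}$ be the exceptional set for the radius $2^j$. Let $G_j(h)$ be the largest $k$ with $h\in\mathcal B_{j,k}$, or $0$ if there is none. Then $\mathbb Ee^{G_j(h)/2}\le\sum_{k\ge0}e^{-k/2}\le3$. The function
$$G:=\sup_{j\in\mathbb Z}\big(G_j-4\ln(1+|j|)\big)\ge0$$
therefore satisfies $\mathbb Ee^{G(h)/2}\le3\sum_j(1+|j|)^{-2}\le7$. By Fubini's theorem and Markov's inequality, $P[e^{G/2}]\le7/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives
$$Q[G]\le2\,\mathrm{KL}(Q\|P)+2\ln(7/\delta)\quad\text{for all }Q.\tag{4}$$

Let $h\ne h'$, and abbreviate $d=d(h,h')$. Put $j=\lceil\log_2d\rceil$ and $k=1+\max\{G_j(h),G_j(h')\}$. If $k\le n$, neither point lies in $\mathcal B_{j,k}$, so $|\Delta_n(h)-\Delta_n(h')|\le2C_0\,d\,(k/n)^\theta$. If $k>n$, the same inequality holds because $\Delta_n$ is 2-Lipschitz. Hence
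$$|\Delta_n(h)-\Delta_n(h')|\le2C_0\,n^{-\theta}\,d\,\big(1+G(h)+G(h')+4\Lambda(d)\big)^\theta.\tag{5}$$

Integrate (5) against an optimal coupling $\pi$ for $W_p(Q,Q')$, and split the right side using $(x+y)^\theta\le x^\theta+y^\theta$. The diagonal contributes nothing. Since $1/p+\theta=1$, Hölder's inequality gives
$$\pi\big[d\,(1+G(h)+G(h'))^\theta\big]\le r\,(1+Q[G]+Q'[G])^\theta.$$
For the other part, note that $\Lambda(st)\le\Lambda(s)+\Lambda(t)$ and $t\Lambda(t)^\theta\le C(1+t^p)$. Thus
$$\pi[d\,\Lambda(d)^\theta]\le r\Lambda(r)^\theta+r\,\pi\big[(d/r)\Lambda(d/r)^\theta\big]\le r\big(\Lambda(r)^\theta+2C\big).$$
Combining these estimates with (4) and $\Lambda\ge\ln2$ proves (2). ∎

*Proof of Corollary 2.3.* Let $t_j=2^{-j}r$ and $Q_0=P$. For $j\ge1$, choose $Q_j$ with $W_p(Q,Q_j)\le t_j$ and $\mathrm{KL}(Q_j\|P)\le\mathsf K_Q(t_j)+1$, where the right side may be infinite. Then $W_p(Q_j,Q_{j+1})\le2t_j$. Since $\mathsf K_Q$ is nonincreasing, (1) and (2) give
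$$|Q_{j+1}[\Delta_n]-Q_j[\Delta_n]|\le Ct_j\min\Big\{1,\frac{\mathsf K_Q(t_{j+1})}n\Big\}^\theta+Ct_j\Big(\frac{\ln\frac1\delta+\Lambda(r)+\ln(3+j)}n\Big)^\theta.$$
The first term is at most $4C\int_{t_{j+2}}^{t_{j+1}}\min\{1,\mathsf K_Q(t)/n\}^\theta dt$. Sum over $j\ge0$, and note that $Q_j[\Delta_n]\to Q[\Delta_n]$ by (1). ∎

## B Proof of Theorem 3.1

We split each loss into a bounded part and a part that is almost affine at the relevant scale.

**Lemma B.1.** *Let $f$ be 1-Lipschitz, $\varepsilon>0$ and $\lambda=\varepsilon^{1-\gamma}$. In case (a), there are functions $b$ and $\xi$ with $|b|\le\varepsilon$ and $\|\xi\|\le4\sqrt{\lambda\varepsilon}$ such that, for all $h,h'$,*
$$\big|(f-b)(h')-(f-b)(h)-\langle\xi(h),\psi(h')-\psi(h)\rangle\big|\le2\lambda\,d(h,h')^\gamma.\tag{6}$$
*In case (b), the same holds without the inner product.*

*Proof.* We use the inequality $t-\lambda t^\gamma\le\varepsilon$, valid for all $t\ge0$.

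In case (b), put $u(h)=\inf_{h'}\{f(h')+\lambda d(h,h')^\gamma\}$. Then $f-\varepsilon\le u\le f$, and $u$ is $\lambda$-Lipschitz for the metric $d^\gamma$. Take $b=f-u$.

In case (a), we may assume that the Hilbert space is separable. Define on it
$$u(x)=\inf_{h'}\{f(h')+\lambda\|x-\psi(h')\|^2\},\qquad v(x)=\sup_y\{u(y)-2\lambda\|x-y\|^2\}.$$
The function $u$ is finite because $\gamma>1$. The function $u-\lambda\|\cdot\|^2$ is a finite infimum of continuous affine functions, so it is concave and continuous. The supremum defining $v(x)$ therefore has a unique maximizer $x^*$, and strong concavity gives
$$u(y)-2\lambda\|x-y\|^2\le v(x)-\lambda\|y-x^*\|^2\quad\text{for all }y.$$
Put $\zeta=4\lambda(x^*-x)$. For any vector $w$, expanding the square yields
$$u(y)-2\lambda\|x+w-y\|^2\le v(x)+\langle\zeta,w\rangle-\lambda\|y-x^*\|^2+4\lambda\langle y-x^*,w\rangle-2\lambda\|w\|^2,$$
with equality at $y=x^*$. Maximizing over $y$, we obtain
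$$|v(x+w)-v(x)-\langle\zeta,w\rangle|\le2\lambda\|w\|^2.\tag{7}$$
In particular, $\zeta=\nabla v(x)$.

Now let $x=\psi(h)$. Then $u(x)\ge f(h)-\varepsilon$ and $u(x^*)\le f(h)+\lambda\|x^*-x\|^2$. Hence
$$f(h)-\varepsilon\le u(x)\le v(x)\le f(h)-\lambda\|x^*-x\|^2.$$
So $b=f-v\circ\psi$ and $\xi=(\nabla v)\circ\psi$ satisfy the stated bounds, and (7) implies (6). ∎

*Proof of Theorem 3.1.* Put $\tau=\sqrt{k/n}$ and $\varepsilon=r\tau^{-1/\gamma}$, so that $\lambda r^\gamma=\varepsilon\tau$. Apply Lemma B.1 to each $\ell(\cdot,z)$. The resulting functions $b(h,z)$ and $\xi(h,z)$ are jointly measurable: the infima and suprema can be taken over countable dense sets, and $\nabla v$ is a limit of difference quotients. In case (b), set $\xi=0$. Define
$$\mathcal B=\big\{h:\ |\bar b(h)|>3\varepsilon\tau\ \text{ or }\ \|\bar\xi(h)\|>12\sqrt{\lambda\varepsilon}\,\tau\big\}.$$
Lemma 1.1 with $t=2\sqrt k$ gives $\mathbb P[h\in\mathcal B]\le2e^{-2k}\le e^{-k}$.

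Let $h,h'\notin\mathcal B$ with $d(h,h')\le r$. Average (6) over the law of $Z$ and over the sample, and subtract. This gives
$$|\Delta_n(h)-\Delta_n(h')|\le6\varepsilon\tau+12\tau\sqrt{\lambda\varepsilon r^\gamma}+4\lambda r^\gamma\le22\,\varepsilon\tau=22\,r\,(k/n)^\theta.\qquad∎$$

## C Proof of Theorem 3.2

We use displacement convexity in the following form (McCann, 1997; Ambrosio et al., 2008, Section 9.4). Let $P$ be log-concave, let $(h_0,h_1)$ be a $W_2$-optimal coupling of $P$ and $Q$, and let $Q_t$ be the law of $h_t=(1-t)h_0+th_1$. Then $\mathrm{KL}(Q_t\|P)\le t\,\mathrm{KL}(Q\|P)$.

Let $\xi(h,z)$ be the gradient of $\ell(\cdot,z)$ at $h$ where it exists, and zero elsewhere. By the theorems of Rademacher and Fubini, $\nabla\Delta_n=\bar\xi$ Lebesgue-almost everywhere. Put $G=(\sqrt n\,\|\bar\xi\|-1)_+$. Lemma 1.1 gives $\mathbb P[G(h)>t]\le e^{-t^2/2}$, so $\mathbb Ee^{G(h)^2/4}\le2$. Hence $P[e^{G^2/4}]\le2/\delta$ with probability at least $1-\delta$. On this event, for all $Q$ and $t$,
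$$Q_t[G^2]\le4t\,\mathrm{KL}(Q\|P)+4\ln(2/\delta).$$
We may assume $\mathrm{KL}(Q\|P)<\infty$, so that every $Q_t$ has a density. The chain rule and the Cauchy–Schwarz inequality give
$$|Q[\Delta_n]-P[\Delta_n]|=\Big|\int_0^1\mathbb E\langle\bar\xi(h_t),h_1-h_0\rangle\,dt\Big|\le\frac{W_2(Q,P)}{\sqrt n}\int_0^1\Big(1+\sqrt{Q_t[G^2]}\Big)dt,$$
where the expectation is over the coupling. Jensen's inequality in $t$ completes the proof. ∎

## D Proof of Theorem 4.1

### D.1 Upper Bounds

Assumption 2.1 implies that, for $K\ge1$,
$$\mathsf C_n(K,p)\le C\,(K/n)^{\theta'},\qquad\theta'=\min\{\theta,1-1/p\}.\tag{8}$$
For $p=1$ this is (1). For $p>1$, the assumption also holds with exponent $\theta'$, and $1/(1-\theta')\le p$. The assumption is invariant under rescaling $d$ and $\ell$ together, so we may take $r=1$. Apply Theorem 2.2 with $Q'=P$ and integrate over $\delta$.

For $1\le q\le2$, the function $\|h-h'\|_q^q$ is a squared Hilbert distance (Schoenberg, 1938). Theorem 3.1 with $\gamma=q/\alpha$, together with (8), gives the upper bound in (a). The remaining case $q=\alpha=1$ follows from (1). Integrating Theorem 3.2 over $\delta$ gives the upper bound in (b).

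### D.2 Tools for the Lower Bounds

For $0<\eta\le1$, replace a posterior $Q$ by $(1-\eta)P+\eta Q$. This multiplies the expected gap by $\eta$, the KL divergence by at most $\eta$, and $W_p$ by at most $\eta^{1/p}$. Hence
$$\mathsf C_n(\eta K,p)\ge\eta^{1-1/p}\,\mathsf C_n(K,\infty).\tag{9}$$

In D.3 and E.2, the variable $Z$ is uniform on $\{1,\dots,2n\}$, and the posteriors $Q_a$ are indexed by $a\in A:=\{0,1\}^{2n}$. The learner takes $a$ to be the indicator of the points missing from the sample. At least $n$ points are missing. The expected gap is therefore at least $g/2$, provided that
$$Q_a[\ell(\cdot,z)]-P[\ell(\cdot,z)]\ \text{ equals }0\text{ when }a_z=0,\text{ and is at least }g\text{ when }a_z=1.\tag{10}$$

For $m\ge1$, let $\chi(t)=m(1+\sin(t/m))$. This function is 1-Lipschitz and takes values in $[0,2m]$. For $y\sim\mathcal N(0,m^2)$,
$$\mathbb E\chi(y+1)-\mathbb E\chi(y)=e^{-1/2}\,m\sin(1/m)\ge e^{-1/2}\sin1>\tfrac12.\tag{11}$$

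### D.3 Lower Bound in (a)

Choose a prime $M\in[144n^2,288n^2]$. Write $\mathbb F=\mathbb Z/M\mathbb Z$ and regard $1,\dots,2n$ as elements of $\mathbb F$. For $a\in A$, let $g_a\in\mathbb F[T]$ be the polynomial of degree less than $2n$ with $g_a(z)=a_z$ for $1\le z\le2n$. Let $v_a\in\mathbb Z^{\mathbb F\times\mathbb F}$ be the indicator of the graph of $g_a$, so that $\|v_a\|_1=M$. Let $\mathcal L$ be the lattice generated by the vectors $v_a$. Define the linear map $F$ by $(Fv)_z=v(z,1)$. Then $Fv_a=a$.

**Lemma D.1.** *Let $v\in\mathcal L$ and $k=\lfloor2\|v\|_1/M\rfloor$. If $4n(k+1)^2\le M$, then every coordinate of $Fv$ is congruent modulo $M$ to an integer in $[-k,k]$.*

*Proof.* Write $v=\sum_ac_av_a$ with integers $c_a$. Consider the formal power series
$$R(T,Y)=\prod_a(1-g_a(T)Y)^{c_a}=\sum_{j\ge0}R_j(T)Y^j.$$
Each $R_j$ is a polynomial over $\mathbb F$ of degree at most $2nj$. For $t\in\mathbb F$ we have $R(t,Y)=\prod_{y\in\mathbb F}(1-yY)^{v(t,y)}$.

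By the choice of $k$, more than $M/2$ values of $t$ satisfy $\sum_y|v(t,y)|\le k$. For each such $t$, there is a nonzero polynomial $V$ of degree at most $k$ such that $V(Y)R(t,Y)$ is a polynomial of degree at most $k$. The coefficient vector of $V$ lies in the kernel of the square matrix
$$\big(R_{j-l}(t)\big)_{k+1\le j\le2k+1,\ 0\le l\le k}.$$
The determinant of this matrix is a polynomial in $t$ of degree at most $2n(k+1)^2\le M/2$. It has more than $M/2$ roots, so it vanishes identically.

Now take $t=z\in\{1,\dots,2n\}$ and put $f=(Fv)_z$. Then $R(z,Y)=(1-Y)^f$. Since the matrix is singular, there are polynomials $U,V$ of degree at most $k$, with $V\ne0$, such that
$$V\cdot(1-Y)^f\equiv U\pmod{Y^{2k+2}}.$$
The left side vanishes to order at most $k$ at zero, so $U\neq0$. Differentiating and multiplying by $(1-Y)V$ gives
$$(1-Y)(U'V-UV')+fUV\equiv0\pmod{Y^{2k+1}}.$$
This polynomial has degree at most $2k$, so it is zero. Therefore $U'/U-V'/V=f/(Y-1)$ in $\mathbb F(Y)$. Comparing residues at $Y=1$ gives $f\equiv\operatorname{ord}_1U-\operatorname{ord}_1V\pmod M$. ∎

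**The loss.** Choose $m\in[\sqrt{n/K},\,2\sqrt{n/K}]$ such that $M/(2\pi m)$ is an integer. Then $\chi$ has period $M$. Define the injective map
$$\Psi:\mathcal L\times\mathbb R^{2n}\to\mathbb R^{M^2+2n}\subset\mathcal H,\qquad\Psi(v,y)=(M^{-1/q}v,\ y-Fv).$$
Let $t=\|\Psi(v,y)-\Psi(v',y')\|_q$. We claim that
$$|\chi(y_z)-\chi(y'_z)|\le3m^{1-\alpha/q}\,t^\alpha.\tag{12}$$

If $t^q>m$, this follows from $0\le\chi\le2m$. Suppose instead that $t^q\le m$. The vector $v-v'$ has integer entries, so
$$\|v-v'\|_1/M\le\|v-v'\|_q^q/M\le t^q.$$
Lemma D.1 applies to $v-v'$ with $k\le2t^q\le2m$, because $4n(2m+1)^2\le144n^2\le M$. Moreover, $|y_z-y_z'-(F(v-v'))_z|\le t$. By periodicity, $|\chi(y_z)-\chi(y'_z)|\le t+2t^q$. For $t\le1$ this is at most $3t^\alpha$. For $t\ge1$ it is at most $3t^q\le3m^{1-\alpha/q}t^\alpha$. This proves (12).

Consequently, $\ell(\Psi(v,y),z):=\frac13m^{\alpha/q-1}\chi(y_z)$ extends to a 1-Lipschitz loss on $\mathcal H$.

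**The prior and posteriors.** Draw $v\in\mathcal L$ with probability proportional to $e^{-\|v\|_1/M}$, and independently draw $y\sim\mathcal N(0,m^2I)$. Let $P$ be the law of $\Psi(v,y)$, and let $Q_a$ be the law of
$$\Psi(v+v_a,\ y+a)=\Psi(v,y)+(M^{-1/q}v_a,\ 0).$$
This is a translation by a unit vector, so $W_\infty(Q_a,P)\le1$. Shifting $v$ by $v_a$ changes its probabilities by a factor of at most $e$. Hence
$$\mathrm{KL}(Q_a\|P)\le1+\frac{\|a\|_2^2}{2m^2}\le2K.$$
By (11), condition (10) holds with $g=\frac16m^{\alpha/q-1}$. Thus $\mathsf C_n(2K,\infty)\ge\frac1{24}(K/n)^{(1-\alpha/q)/2}$. Applying (9) with $\eta=1/2$ gives
$$\mathsf C_n(K,p)\ge\mathsf C_n(K,\infty)\ge\tfrac1{48}(K/n)^{(1-\alpha/q)/2}.$$
In particular, $\mathsf C_n(n,\infty)\ge\frac1{48}$. Applying (9) with $\eta=K/n$ then gives $\mathsf C_n(K,p)\ge\frac1{48}(K/n)^{1-1/p}$. The two lower bounds together prove (a).

### D.4 Lower Bound in (b)

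Let $k=\lceil K\rceil+1$, so that $2\le k\le\min\{2n,3K\}$. Let $Z$ be uniform on $\{1,\dots,k\}$. Index $2^k$ of the coordinates by the subsets $a\subset\{1,\dots,k\}$, and set
$$\ell(h,z)=\max_{a\ni z}h_a,\qquad P=\mathcal N(0,I),\qquad Q_a=\mathcal N(2\sqrt k\,e_a,I).$$
Then $W_\infty(Q_a,P)\le2\sqrt k$ and $\mathrm{KL}(Q_a\|P)=2k\le6K$. By symmetry, $Q_a[\ell(\cdot,z)]-P[\ell(\cdot,z)]=g\,\mathbf 1_{z\in a}$ for a constant $g$. The Gaussian maximal inequality gives $g\ge2\sqrt k-\sqrt{2k\ln2}\ge0.8\sqrt k$.

Let the learner choose the set $a$ of points whose empirical frequency is below $1/k$. Its expected gap is $g\frac k{2n}\mathbb E|N-n/k|$, where $N\sim\mathrm{Bin}(n,1/k)$. The variance $s^2$ of $N$ is at least $n/(2k)\ge1/4$. Its fourth central moment is at most $3s^4+s^2\le7s^4$. Hölder's inequality therefore gives $\mathbb E|N-n/k|\ge s/\sqrt7$. The expected gap per unit of transport is thus at least a universal constant times $\sqrt{K/n}$. The mixing argument behind (9), with $\eta=1/6$, leaves the prior unchanged and completes the proof. ∎

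## E Proof of Theorem 4.2

By (8), statement (ii) implies (iii). We prove that (i) implies (ii), and then the lower bound when (i) fails.

### E.1 Superreflexive Spaces

By Pisier (1975), a superreflexive space has an equivalent norm such that, for some $\gamma\in(1,2]$ and $\sigma<\infty$, the function $\Phi=\|\cdot\|^\gamma$ satisfies
$$\Phi(x+h)+\Phi(x-h)\le2\Phi(x)+\sigma\|h\|^\gamma.\tag{13}$$
The dual $X^*$ is also separable and superreflexive, so it has Rademacher type $\gamma_*$ for some $\gamma_*\in(1,2]$. By symmetrization, $\mathbb E\|\bar\xi\|\le Cn^{-(1-1/\gamma_*)}$ for every $X^*$-valued $\xi$ with $\|\xi\|\le2$.

Changing to an equivalent norm affects only $C_0$. We may therefore assume (13), and by scaling we may take $r=1$. For $\eta\in(0,1]$, put
$$R=\eta^{-1/(\gamma-1)},\qquad\lambda=\eta R^{-\gamma},\qquad\varepsilon=\lambda^{-1/(\gamma-1)}=\eta^{-\kappa},\qquad\kappa=\frac{2\gamma-1}{(\gamma-1)^2}.$$
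Note that $1\le R\le\varepsilon$. For a 1-Lipschitz function $f$, define
$$u(x)=\inf_w\{f(x+w)+\lambda\Phi(w)\},\qquad v(x)=\sup_w\{u(x+w)-\eta\Phi(w)\}.$$
Both functions are 1-Lipschitz, and the supremum may be restricted to $\|w\|\le R$. We have $f-\varepsilon\le u\le f$ and $u\le v\le u+R$. Hence $b:=f-v$ satisfies $|b|\le\varepsilon$.

By (13), $u(x+h)+u(x-h)\le2u(x)+\sigma\lambda\|h\|^\gamma$ for all $x,h$. Let $\|h\|\le1$ and $\|w_\pm\|\le R$, and let $w_0$ be the midpoint of $w_+$ and $w_-$. Since $\Phi$ is convex,
$$\sum_\pm\big(u(x\pm h+w_\pm)-\eta\Phi(w_\pm)\big)\le2u(x+w_0)-2\eta\Phi(w_0)+\sigma\lambda(2R)^\gamma.$$
Taking suprema gives
$$v(x+h)+v(x-h)\le2v(x)+4\sigma\eta\qquad(\|h\|\le1).\tag{14}$$

Fix a dense sequence in the ball of radius $R$. At each of its points $w$, fix a subgradient $\Phi'(w)$. Given $x$, let $w$ be the first point of the sequence with $u(x+w)-\eta\Phi(w)>v(x)-\eta$, and put $\xi(x)=\eta\Phi'(w)$. Then $\|\xi(x)\|\le\eta\gamma R^{\gamma-1}\le2$. For $\|h\|\le1$, convexity and (13) give $\Phi(w-h)\le\Phi(w)-\langle\Phi'(w),h\rangle+\sigma$. Therefore
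$$v(x+h)\ge u(x+w)-\eta\Phi(w-h)\ge v(x)+\langle\xi(x),h\rangle-(\sigma+1)\eta.$$
Applying this also to $-h$ and using (14), we obtain
$$|v(x+h)-v(x)-\langle\xi(x),h\rangle|\le(5\sigma+1)\eta\qquad(\|h\|\le1).$$

Apply the construction to each $\ell(\cdot,z)$. All choices can be made over countable sets, so $b$ and $\xi$ are jointly measurable. With $\tau=\sqrt{k/n}$, let $\mathcal B$ be the set of $x$ such that $|\bar b(x)|>3\varepsilon\tau$ or $\|\bar\xi(x)\|>\mathbb E\|\bar\xi(x)\|+4\tau$. Lemma 1.1 gives $\mathbb P[x\in\mathcal B]\le e^{-k}$. For $x,x'\notin\mathcal B$ with $\|x-x'\|\le1$,
$$|\Delta_n(x)-\Delta_n(x')|\le C\big(\eta^{-\kappa}\tau+n^{-(1-1/\gamma_*)}+\eta\big).$$
The choice $\eta=\tau^{1/(1+\kappa)}$ proves (ii) with $\theta=\min\{1-1/\gamma_*,\ 1/(2+2\kappa)\}$.

### E.2 Non-Superreflexive Spaces

Suppose $X$ is not superreflexive. We use a theorem of Brunel and Sucheston (1975), in the form stated by Ostrovskii and Randrianantoanina (2017, Lemma 2.2 and Theorem 2.3). It provides a normed space $E$ of finitely supported sequences that is finitely representable in $X$ and has two properties:

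- inserting or deleting zero coordinates preserves the norm;
- replacing two adjacent coordinates by their sum does not increase the norm.

By the first property, $\|\cdot\|_E$ is defined on finitely supported signed measures on $\mathbb R$, by listing their atoms in order. It is invariant under strictly increasing maps.

For an edge $e$ from $x$ to $x'$ in a directed graph, write $\partial e=\delta_{x'}-\delta_x$. We extend every function on edges linearly to integer combinations of edges. Recall that $A=\{0,1\}^{2n}$.

**Lemma E.1.** *There are a finite directed multigraph $(V,\mathcal E)$, labels $Fe\in A$, unit vectors $\omega e\in E$ and a distribution $\mu$ on $V$ with the following properties.*

1. *For every $a\in A$, there is a random edge $e_a$ with label $a$ whose tail has law $\mu$ and whose head has a law $\mu_a$ with $d_{\rm TV}(\mu,\mu_a)\le1/2$.*
2. *If $\phi\in\mathbb Z^{\mathcal E}$ satisfies $\|\phi\|_1\le n$ and $\partial\phi=\delta_{x'}-\delta_x$ for some $x,x'\in V$, then $\|F\phi\|_\infty\le2\|\omega\phi\|_E$.*

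*Proof.* **Step 1: an action of the free group.** Treat the elements of $A$ as free generators of a group, and let $|w|$ denote reduced word length. For the letters $s\in A\cup A^{-1}$, choose pairwise disjoint intervals $[l_s,r_s)$ with $0<l_s<r_s<1$. Put $I_s=[l_s,r_s)+\mathbb Z$.

Let $a\in A$ act on $\mathbb R$ by an increasing piecewise linear homeomorphism that commutes with $t\mapsto t+1$, maps $\mathbb R\setminus I_{a^{-1}}$ onto $I_a$, and sends $0$ into $(0,1)$. Every letter $s$ then maps $\mathbb R\setminus I_{s^{-1}}$ onto $I_s$ and moves each point by at most $2$. For a nonempty reduced word $w=s_1\cdots s_k$ with prefixes $w_j=s_1\cdots s_j$, it follows that
$$I_{s_1}\supset w_1I_{s_2}\supset\dots\supset w_{k-1}I_{s_k}\ni w(0).\tag{15}$$
In particular, only the identity fixes $0$.

Put $J=2n+1$ and $\beta_a=(2\cdot\mathbf 1_{I_a}-1)\mathbf 1_{[-2J,2J)}$. Since the group is free, this extends uniquely to a family of step functions satisfying $\beta_{ww'}=\beta_w+\beta_{w'}\circ w^{-1}$. In particular, $\beta_{a^{-1}}=-\beta_a\circ a$.

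Let $w$ be reduced of length $1\le k\le n$, and let $|t|\le J$. All points $w_j^{-1}t$ then lie in $(-2J,2J)$, so
$$\beta_w(t)=\sum_{j=1}^k\big(2\cdot\mathbf 1\{t\in w_{j-1}I_{s_j}\}-1\big).$$
By (15), this equals $-k$ at every integer in $[-J,J]$, and $+k$ somewhere between any two consecutive ones.

Let $\rho_j$ be the $E$-norm of the jumps of a step function that takes the successive values $0,-1,1,-1,\dots,\pm1,0$, with $j$ nonzero values. Merging adjacent jumps shows that $\rho_j$ is nondecreasing. The triangle inequality gives $\rho_{2j}\le2\rho_j$. The jump measure of $\beta_a$ has norm $\rho_{8J+1}$. By merging jumps, that of $\beta_w$ has norm at least $k\rho_{4J+1}\ge k\rho_{8J+1}/2$.

Let $c(w)$ be the jump measure of $\beta_w$ divided by $\rho_{8J+1}$. We have shown that
$$c(ww')=c(w)+w_*c(w'),\qquad\|c(a)\|_E=1,\qquad\|c(w)\|_E\ge|w|/2\ \text{ for }|w|\le n.\tag{16}$$

**Step 2: the graph.** Define the finite sets
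$$B_0=\{0\}\cup\bigcup_{a\in A}\operatorname{supp}c(a),\qquad B=\bigcup_{|w|\le n}wB_0,\qquad B^+=B\cup\bigcup_{a\in A}aB.$$
Let $\mathcal V$ be the set of strictly increasing maps $B\to\mathbb N$. We identify it with the set of $|B|$-element subsets of $\mathbb N$. A strictly increasing map $\zeta:B^+\to\mathbb N$ determines the elements $\zeta|_B$ and $\zeta_a:=(\zeta\circ a)|_B$ of $\mathcal V$.

We claim that zero lies in the closed convex hull of the vectors $(\delta_{\zeta|_B}-\delta_{\zeta_a})_{a\in A}$ in $\ell_1(A\times\mathcal V)$. If not, the Hahn–Banach theorem gives bounded functions $u_a$ on $\mathcal V$ such that
$$\sum_a\big(u_a(\zeta|_B)-u_a(\zeta_a)\big)\ge1\quad\text{for all }\zeta.$$
By Ramsey's theorem, there is an infinite subset of $\mathbb N$ on whose $|B|$-element subsets each $u_a$ oscillates by less than $1/|A|$. Any $\zeta$ with values in this subset gives a contradiction.

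Hence there is a random $\zeta$, taking finitely many values, such that for every $a$ the laws of $\zeta|_B$ and $\zeta_a$ are within total variation distance $1/2$. Let $\mu$ be the law of $\zeta|_B$, and let $e_a=(\zeta|_B,a,\zeta_a)$. The graph consists of all vertices and edges that can occur in this way. For $e=(x,a,x')$, put $Fe=a$ and $\omega e=x_*c(a)$. This proves property 1.

**Step 3: short walks.** Every edge $(x,a,x')$ satisfies $x'(t)=x(at)$ whenever $t,at\in B$. Consider a walk $x_0,\dots,x_k$ with $k\le n$. Set $s_j=a$ if step $j$ crosses an $a$-edge forwards, and $s_j=a^{-1}$ if it crosses one backwards. Put $w_j=s_1\cdots s_j$.

For $t\in B_0$, all points $s_i\cdots s_jt$ lie in $B$. Iterating the edge relation gives $x_j(t)=x_0(w_jt)$. A forward step therefore contributes $(x_0)_*(w_{j-1})_*c(a)$ to the signed sum of $\omega$ along the walk. A backward step contributes
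$$-(x_0)_*(w_j)_*c(a)=(x_0)_*(w_{j-1})_*c(a^{-1}).$$
By (16), the signed sum of $\omega$ is $(x_0)_*c(w_k)$, and its norm is at least $|w_k|/2$. The signed sum of $F$ has sup-norm at most $|w_k|$.

If the walk is closed, then $x_0(0)=x_0(w_k(0))$. Since $x_0$ is injective, $w_k$ fixes $0$ and is the identity. Both signed sums then vanish.

Finally, any $\phi$ as in property 2 decomposes into a walk from $x$ to $x'$ and some closed walks, of total length $\|\phi\|_1$. The closed walks contribute nothing to $F\phi$ or $\omega\phi$, which proves property 2. ∎

**The loss.** Put $m=\sqrt n$, and let $E_0$ be the span of the vectors $\omega e$. On states $(x,\phi,y)\in V\times\mathbb Z^{\mathcal E}\times\mathbb R^{2n}$, define the injective map
$$\Psi(x,\phi,y)=\big(\omega\phi\,;\ \phi,\ m(\partial\phi-\delta_x),\ y-F\phi\big).$$
Its target is the finite-dimensional space $Y=E_0\oplus\mathbb R^D$, where $\mathbb R^D$ contains the last three components. We give $Y$ the norm $\|\cdot\|_E+\|\cdot\|_2$.

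Consider two states whose images are at distance $t$. We claim that $|\chi(y_z)-\chi(y'_z)|\le2t$. This is immediate if $t\ge m$, so assume $t<m$. The integer vectors $\partial\phi-\delta_x$ and $\partial\phi'-\delta_{x'}$ must then be equal, that is, $\partial(\phi'-\phi)=\delta_{x'}-\delta_x$. Moreover, $\|\phi'-\phi\|_1\le\|\phi'-\phi\|_2^2<n$. Lemma E.1 gives
$$|y'_z-y_z|\le\|(y'-F\phi')-(y-F\phi)\|_2+2\|\omega(\phi'-\phi)\|_E\le2t.$$
This proves the claim. Hence $\ell(\Psi(x,\phi,y),z):=\chi(y_z)/2$ is 1-Lipschitz.

**The prior and posteriors.** Let $\nu(\phi)$ be proportional to $\exp(-\|\phi\|_1)$. Let $P$ be the image of $\mu\otimes\nu\otimes\mathcal N(0,m^2I)$ under $\Psi$. To sample from $Q_a$, draw $e_a=(x,a,x')$, $\phi\sim\nu$ and $y\sim\mathcal N(0,m^2I)$ independently. With probability $\min\{1,\mu(x')/\mu_a(x')\}$, move to $\Psi(x',\phi+e_a,y+a)$. Otherwise stay at $\Psi(x,\phi,y)$.

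A move adds the vector $(\omega e_a\,;e_a,0,0)$, so $W_\infty(Q_a,P)\le2$. A move occurs with probability $s=1-d_{\rm TV}(\mu,\mu_a)\ge1/2$, independently of $(\phi,y)$.

Conditionally on staying, the output has density at most $1/(1-s)$ with respect to $P$. Conditionally on moving, the first two coordinates of the new state have density at most $\exp(1)/s$ with respect to $\mu\otimes\nu$. The third coordinate is independent of them and has law $\mathcal N(a,m^2I)$. Since $\|a\|_2^2\le2m^2$, convexity gives
$$\mathrm{KL}(Q_a\|P)\le s\Big(\ln\frac1s+2\Big)+(1-s)\ln\frac1{1-s}\le3.$$
By (11), condition (10) holds with $g=1/8$. Therefore $\mathsf C_n(3,\infty)\ge1/32$ in the space $Y$.

**Transfer to $X$.** Embed $E_0$ with distortion at most 2 onto a subspace $X_0\subset X$. Choose finitely many norm-one functionals whose maximum is at least $\|x_0\|/2$ at every $x_0\in X_0$. Their common kernel $X_1$ is infinite-dimensional. By Dvoretzky's theorem, it contains a copy of Euclidean $\mathbb R^D$ with distortion at most 2.

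For $x_0\in X_0$ and $x_1\in X_1$, we have $\|x_0\|\le2\|x_0+x_1\|$, and hence $\|x_0\|+\|x_1\|\le5\|x_0+x_1\|$. So $Y$ embeds in $X$ with distortion at most 10. Rescaling the loss and extending it by McShane's theorem gives $\mathsf C_n(3,\infty)\ge1/320$ in $X$. Finally, (9) with $\eta=1/3$ gives $\mathsf C_n(1,\infty)\ge1/960>10^{-3}$. ∎
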